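# Lower and upper bounds on the speed of a proximal gradient method for control problems with nonconvex control cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the proximal gradient method converges for elliptic tracking problems on convex domains of dimension at most three. The controls are bounded and carry the cost $\frac\alpha2u^2$, $\alpha>0$, together with either an $L^p$-cost, $p\in[0,1)$, or an integrality constraint. The proximal parameter $L$ exceeds the Lipschitz constant of the gradient. It satisfies $pL<(2-p)\alpha$ in the first case and $L/\alpha\notin\mathbb N$ in the second. We construct a semilinear problem for which the iterates can converge arbitrarily slowly to the unique global minimizer (for integer controls, if $L<2\alpha$). For the Poisson equation there is no such example: for all data, the method converges R-linearly in the first case and terminates in the second. For the Poisson equation with integer controls, no bounds and $\alpha=0$, we determine the worst-case convergence exponents on centrally symmetric domains.

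## 1 Introduction

Let $\Omega\subset\mathbb R^n$, $n\le3$, be open, bounded and convex. We are concerned with problems of the form

$$\min_{u\in L^2(\Omega)}\ J(u):=f(u)+\int_\Omega g(u(x))\,dx, \tag{P}$$

where $f$ is a tracking functional for an elliptic equation. The integrand $g$ contains either a term $|u|^p$, $p\in[0,1)$, or the indicator function of the integers. The proximal gradient method with parameter $L>0$ computes

$$u_{k+1}\in\operatorname*{arg\,min}_{u\in L^2(\Omega)}\Big((\nabla f(u_k),u)+\frac L2\|u-u_k\|^2+\int_\Omega g(u)\,dx\Big). \tag{1.1}$$

This iteration was analyzed by Wachsmuth [11] for $p=0$ and by Natemeyer and Wachsmuth [9] for general sparsity promoting $g$. A non-monotone variant is treated in [8]. Let $\chi_k$ be the characteristic function of $\{u_k\ne0\}$, and let $L_f$ be the Lipschitz constant of $\nabla f$. For $L>L_f$, the analysis in [9] rests on the estimates

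$$\sum_k\|u_{k+1}-u_k\|^2<\infty,\qquad\sum_k\|\chi_{k+1}-\chi_k\|_{L^1(\Omega)}<\infty. \tag{1.2}$$

For the cost $\frac\alpha2u^2+\beta|u|^p$, weak limit points are strong limit points in $L^1(\Omega)$ if $L\le(2/p-1)\alpha$ and $\nabla f$ is completely continuous [9, Corollary 5.2]. For integer controls, the whole sequence converges in $L^1(\Omega)$ [9, Theorem 5.4]. Neither result comes with a rate.

Rates are known in related settings. In $\mathbb R^N$ and $\ell^2$, the support freezes after finitely many steps [3, 4], which leads to linear convergence to local minimizers [7]. In finite dimensions, one can also use the Kurdyka–Łojasiewicz inequality [1]. For convex $g$, quadratic growth conditions yield linear convergence in Hilbert spaces [2]. These arguments do not apply to (P), where the support can change in every step on a set of small measure.

We ask whether (1.2) can be improved for the three kinds of problems used in the experiments of [9]. The answer depends on the state equation.

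For a semilinear equation, no rate holds. For the costs in Assumption A below, with $L<2\alpha$ in the integer case, we construct a problem whose unique global minimizer has quadratic growth in $L^1(\Omega)$. For this one problem, *every* positive nonincreasing sequence with small sum equals $(\|\chi_{k+1}-\chi_k\|_{L^1(\Omega)})$ for some sequence of iterates converging to the minimizer (Theorem 4.3). In the example, enlarging the support raises $-\nabla f$ nearby, so that each layer entering the support triggers the next one.

For the Poisson equation, this cannot happen. Under Assumption A and $L>L_f$, the iterates converge R-linearly with an explicit factor, and for integer controls they become constant (Theorem 5.4). This holds for every desired state and initial point, without assumptions on the level sets of the adjoint state or on optimality of the limit. The proof compares convexity of $f$ with a sign condition that holds wherever late changes of the support accumulate.

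The pure integrality constraint of [9, Section 5.2] is not covered by Assumption A. For the Poisson equation, the method then terminates if $n=1$. It converges in $L^1(\Omega)$ with order $k^{-1}$ if $n=2$ and $k^{-1/5}$ if $n=3$. Both exponents are optimal on centrally symmetric domains (Theorems 6.1 and 6.2).

A related phenomenon was found by Park and Pego [10] for a nonlocal gradient flow, where infinitely many small sets changing phase prevent convergence. Their transitions are timed by an unstable phase, which does not exist under Assumption A.

**Notation.** We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, and $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. A set $A$ has measure $|A|$, characteristic function $\chi_A$ and indicator function $\delta_A$. We put $|0|^0:=0$. The letters $c,C$ denote positive constants. Results of [9] are numbered as in its first arXiv version.

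## 2 Preliminary considerations

In Sections 3–5 we work under the following assumption.

**Assumption A.** We have $\alpha>0$ and $L>0$, and one of the following holds.

- **(A1)** $g(u)=\frac\alpha2u^2+\beta|u|^p+\delta_{[-b,b]}(u)$ with $p\in[0,1)$, $\beta,b\in(0,\infty)$ and $pL<(2-p)\alpha$.
- **(A2)** $g(u)=\frac\alpha2u^2+\delta_{\mathbb Z\cap[-b,b]}(u)$ with a positive integer $b$ and $L/\alpha\notin\mathbb N$.

The condition on $L$ in (A1) is the strict form of the one in [9, Corollary 5.2]. Define

$$P(q):=\operatorname*{arg\,min}_{v\in\mathbb R}\Big(\frac L2v^2-qv+g(v)\Big).$$

This set-valued map is odd and monotone, and its graph is closed. By [9, Lemma 4.2], the step (1.1) is equivalent to

$$u_{k+1}(x)\in P\big(Lu_k(x)+z_k(x)\big)\quad\text{for a.a. }x\in\Omega,\qquad z_k:=-\nabla f(u_k). \tag{2.1}$$

Fixed points of (2.1) are called $L$-stationary. The descent lemma gives

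$$J(u_{k+1})+\frac{L-L_f}2\|u_{k+1}-u_k\|^2\le J(u_k), \tag{2.2}$$

see [9, (4.4)]. All our objectives are nonnegative, so $L>L_f$ implies $\sum_k\|u_{k+1}-u_k\|^2<\infty$.

We may assume $0\in\Omega$. Let $S:=(-\Delta)^{-1}$ with homogeneous Dirichlet conditions, and let $G\ge0$ be its Green's function. On compact subsets of $\Omega\times\Omega$, $G$ has a positive lower bound. By $H^2$-regularity, Sobolev embedding and duality,

$$\|Sv\|_{C^{0,1/2}(\bar\Omega)}\le C\|v\|,\qquad\|Sv\|\le C\|v\|_1. \tag{2.3}$$

## 3 Branches and thresholds of the proximal map

Under Assumption A, the map $P$ has finitely many jumps. Between them, $u\mapsto P(Lu+z)$ is a contraction.

**Lemma 3.1.** There are $\theta\in[0,1)$, points $-\infty=q_0<q_1<\dots<q_I<q_{I+1}=\infty$ and nondecreasing functions $P_0,\dots,P_I:\mathbb R\to\mathbb R$ with Lipschitz constant $\theta/L$ such that

$$P(q)=\{P_i(q):\ q_i\le q\le q_{i+1}\}.$$

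The range of $P_i$ is a compact interval $B_i=[l_i,r_i]$, possibly a point. For $1\le i\le I$ we have $P_{i-1}(q_i)=r_{i-1}<l_i=P_i(q_i)$. The thresholds

$$\tau_i^+:=q_i-Lr_{i-1},\qquad\tau_i^-:=q_i-Ll_i,\qquad1\le i\le I,$$

are $2I$ distinct nonzero numbers. Both families increase with $i$, and $\tau_i^-<\tau_i^+$.

*Proof.* In case (A2), $P(q)$ consists of the points of $\mathbb Z\cap[-b,b]$ nearest to $q/(L+\alpha)$, so we take $\theta=0$. The thresholds between $j$ and $j+1$ are $\alpha(j+\frac12)\pm\frac L2$. They are distinct and nonzero because $L/\alpha\notin\mathbb N$.

In case (A1), the function $\varphi(v):=g(v)/v$ is strongly convex on $(0,b]$. On this interval, $\varphi(v)+Lv/2$ attains its minimum $\tau$ at

$$\sigma:=\min\Big\{b,\Big(\frac{2\beta(1-p)}{L+\alpha}\Big)^{1/(2-p)}\Big\}.$$

For $v>0$, the objective defining $P(q)$ equals $v(\varphi(v)+Lv/2-q)$. Hence $P(q)=\{0\}$ for $|q|<\tau$, and $P(\tau)=\{0,\sigma\}$. By monotonicity, $P(q)\subset[\sigma,b]$ for $q>\tau$.

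Let $P_2(q)$ be the minimizer of this objective over $[\sigma,b]$. Put $P_1:=0$, $P_0(q):=-P_2(-q)$ and $q_2:=-q_1:=\tau$. If $\sigma=b$, take $\theta=0$. Otherwise $g''\ge g''(\sigma)=\alpha-\frac p2(L+\alpha)>0$ on $[\sigma,b]$, and we can take

$$\theta=\frac L{L+g''(\sigma)}=\frac{2L}{(2-p)(L+\alpha)}<1. \tag{3.1}$$

The thresholds are $\tau_2^+=-\tau_1^-=\tau$ and $\tau_2^-=-\tau_1^+=\tau-L\sigma$. Since $\varphi'(\sigma)\le-L/2$, we have

$$\tau-L\sigma=\varphi(\sigma)-L\sigma/2\ge\varphi(\sigma)+\sigma\varphi'(\sigma)=g'(\sigma)>0, \tag{3.2}$$

where the first inequality is an equality if $\sigma<b$. ∎

We call $B_i$ the $i$-th branch. In case (A2), put $\tau:=(L+\alpha)/2$ and $\sigma:=1$. In both cases $P(q)=\{0\}$ for $|q|<\tau$, and the first positive branch starts at $\sigma$. Let $P_+$ be the function belonging to this branch, and let $U(z)$ be the fixed point of $u\mapsto P_+(Lu+z)$. Then $U$ is nondecreasing and has Lipschitz constant $\Lambda:=\theta/(L(1-\theta))$. In case (A1), $U(z)$ minimizes $g(v)-zv$ over $[\sigma,b]$.

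The next lemma will give global optimality in our example.

**Lemma 3.2.** In case (A2), assume $L<2\alpha$. The number $\tau_*:=\min_{v>0}g(v)/v>0$ satisfies $\tau-L\sigma<\tau_*<\tau$. There are $\bar\tau>\tau$ and $c>0$ with the following properties.

1. $P(q)=\{P_+(q)\}$ for $\tau<q\le LU(\bar\tau)+\bar\tau$.
2. Let $z\in[-\tau_*/2,\bar\tau]$. Put $\bar u:=U(z)$ if $z>\tau_*$, and $\bar u:=0$ otherwise. Then for all $v\in\mathbb R$,
$$H(v):=g(v)-g(\bar u)-z(v-\bar u)\ge c\min\{|v-\bar u|^2,|z-\tau_*|\}.$$

*Proof.* We may assume $g(v)<\infty$. In case (A2) we have $\tau_*=\alpha/2$. Choose $\bar\tau\in(\tau,3\alpha/2)$. Then $L+\bar\tau<3\tau$, which gives the first property. If $\{v,\bar u\}=\{0,1\}$, then $H(v)=|z-\tau_*|$. If $v\notin\{0,1\}$, then $H(v)\ge c$, since $z/\alpha$ ranges over a compact subset of $(-\frac12,\frac32)$.

In case (A1), any $\bar\tau>\tau$ has the first property. Let $\bar v\ge\sigma$ minimize $\varphi$ on $(0,b]$. Clearly $\tau_*<\tau$. If $\bar v=\sigma$, then $\tau-L\sigma=\tau_*-L\sigma/2$. Otherwise $\sigma<b$, and (3.2) gives

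$$\tau-L\sigma=g'(\sigma)<g'(\bar v)=\tau_*+\bar v\varphi'(\bar v)\le\tau_*.$$

The function $g_*(v):=g(v)-\tau_*v$ is nonnegative. By strong convexity of $\varphi$, it satisfies $g_*(v)\ge cv(v-\bar v)^2$ on $[0,b]$.

Let $z\le\tau_*$. For $v<0$ we have $H(v)\ge\tau_*|v|/2$. For $v\ge0$ we have $H(v)=g_*(v)+(\tau_*-z)v$. This is at least $cv$ if $v\le\bar v/2$, and at least $c(\tau_*-z)$ otherwise. Since $|v|\ge v^2/b$, the claim follows.

Let $z>\tau_*$. For $v\in[\sigma,b]$, strong convexity of $g$ gives $H(v)\ge c|v-\bar u|^2$. For $v<\sigma$, write

$$H(v)=H(\bar v)+g_*(v)+(z-\tau_*)(\bar v-v).$$

All three terms are nonnegative. If $v\le\bar v/2$, the last one is at least $c(z-\tau_*)$. Otherwise the first two add up to at least $c|\bar v-\bar u|^2+c|v-\bar v|^2\ge\frac c2|v-\bar u|^2$. ∎

## 4 Arbitrarily slow convergence for a semilinear equation

In this section we assume in addition that $L<2\alpha$ in case (A2). For $\varepsilon\in(0,1)$, consider

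$$f(u):=\frac{\varepsilon^2}2\|y_u-y_d\|^2,\qquad-\Delta y_u+\varepsilon y_u^3=u\ \text{ in }\Omega,\quad y_u=0\ \text{ on }\partial\Omega. \tag{4.1}$$

In case (A1), the parameter $\varepsilon$ can be scaled away, see Remark 4.5.

The map $u\mapsto y_u$ is smooth from $L^2(\Omega)$ to $H^2(\Omega)\cap H_0^1(\Omega)$ by the implicit function theorem. It takes weakly convergent sequences to uniformly convergent ones. With $S_u:=(-\Delta+3\varepsilon y_u^2)^{-1}$, the negative gradient and its derivative are

$$z_u:=-\nabla f(u)=\varepsilon^2S_u(y_d-y_u),\qquad z_u'v=-S_u\big[(\varepsilon^2+6\varepsilon y_uz_u)S_uv\big]. \tag{4.2}$$

In particular, $f$ is weakly sequentially continuous and $\nabla f$ is completely continuous.

### 4.1 Construction of the problem

We prescribe the optimal adjoint state and compute $y_d$ from it. Fix $\rho>0$ with $[-4\rho,4\rho]^n\subset\Omega$. For $h\in(0,\rho)$, put

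$$R:=(-h,h)\times(-\rho,\rho)^{n-1},\qquad Q:=2R,\qquad W:=[3\rho,4\rho]^n.$$

Choose $Z\in C_c^\infty(\Omega)$ with values in $[-\tau_*/2,\tau]$ such that

$$Z=\tau\ \text{ near }\bar R,\qquad Z\le0\ \text{ outside }Q,\qquad Z=-\tau_*/2\ \text{ on }W.$$

We also require that $\tau_*$ be a regular value of $Z$. By Sard's theorem, this is achieved by composing $Z$ with a diffeomorphism of $\mathbb R$ that is the identity outside $(0,\tau)$.

Choose $\phi\in C_c^\infty(\Omega)$ with support in $\{Z=\tau\}$ and $\phi(x)=x_1$ on $R$. Define

$$z^*:=Z+\varepsilon^2\phi,\qquad D:=\{z^*>\tau_*\},\qquad u^*:=\chi_DU(z^*),$$

$$y^*:=y_{u^*},\qquad y_d:=y^*+\varepsilon^{-2}\big(-\Delta+3\varepsilon(y^*)^2\big)z^*.$$

Then $y_d\in C(\bar\Omega)$ and $z_{u^*}=z^*$. For small $\varepsilon$, the values of $z^*$ lie in $[-\tau_*/2,\bar\tau]$, and $R\subset D\subset Q$. Moreover $|z^*-\tau_*|\ge\frac12|Z-\tau_*|$, so that

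$$|\{|z^*-\tau_*|\le t\}|\le Ct\quad\text{for all }t>0, \tag{4.3}$$

with $C$ independent of $\varepsilon$.

**Lemma 4.1.** One can fix $h$ such that the following holds for all small $\varepsilon$, with constants independent of $\varepsilon$.

- (a) $\nabla f$ is Lipschitz continuous on $L^2(\Omega)$ with $L_f\le C\sqrt\varepsilon$.
- (b) If $|u|,|v|\le b$, then $\|z_u-z_v\|_\infty\le C_1\varepsilon\|u-v\|_1$.
- (c) If $0\le v\le u\le b\chi_Q$ and $\|v\|_1\ge\sigma|R|/2$, then $z_u-z_v\ge c_1\varepsilon\|u-v\|_1$ on $\bar Q$.

*Proof.* We first choose $h$. Let $0\le u\le b\chi_Q$ with $\|u\|_1\ge\sigma|R|/2$. For $x,\tilde x\in\bar Q$, consider

$$\Gamma_u(x,\tilde x):=-\int_\Omega G(x,\xi)G(\xi,\tilde x)(Su)(\xi)Z(\xi)\,d\xi.$$

Since $Su\ge ch$ on $W$, the set $W$ contributes at least $ch$. The contribution of $\Omega\setminus(Q\cup W)$ is nonnegative. Comparison with a function of $x_1$ alone gives $S\chi_Q\le Ch$. Hence $Q$ contributes at least

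$$-Ch\sup_{x\in\Omega}\|G(x,\cdot)\|_{L^2(Q)}^2.$$

These constants do not depend on $h$ or $Z$. By (2.3), the functions $G(x,\cdot)$ form a precompact subset of $L^2(\Omega)$, so the supremum tends to zero with $h$. We fix $h$ such that $\Gamma_u\ge c>0$ for all such $u,x,\tilde x$. Then we fix $Z$ and $\phi$.

(a) The maximum principle gives $|S_uw|\le S_u|w|\le S|w|$ and $S_u(3\varepsilon y_u^2)\le1$. We also have $\|\varepsilon^2y_d\|_\infty\le C$ and $|y_u|\le1+y_u^2$. Thus (4.2) yields $\|z_u\|_\infty\le C$ for all $u\in L^2(\Omega)$. Testing the equation for $S_uv$ with $S_uv$ gives $3\varepsilon\|y_uS_uv\|^2\le C\|v\|^2$. Therefore $\|z_u'v\|\le C\sqrt\varepsilon\|v\|$.

(b) If $|u|\le b$, then $|y_u|\le S|u|\le C$. By (4.2) and (2.3), $\|z_u'w\|_\infty\le C_1\varepsilon\|w\|_1$. Integrate this along the segment from $v$ to $u$.

(c) Uniformly for $|u|\le b$, we have $y_u=Su+O(\varepsilon)$ and, by (b), $z_u=Z+O(\varepsilon)$ in $L^\infty(\Omega)$. Moreover, $S_uw=Sw-3\varepsilon S(y_u^2S_uw)$. Hence

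$$\big\|z_u'w+6\varepsilon S[(Su)Z\,Sw]\big\|_\infty\le C\varepsilon^2\|w\|_1.$$

The operator $w\mapsto-S[(Su)Z\,Sw]$ has kernel $\Gamma_u$. For $u$ as in the first paragraph, $w\ge0$ vanishing outside $Q$, and small $\varepsilon$, it follows that $z_u'w\ge c_1\varepsilon\|w\|_1$ on $\bar Q$. Integration along the segment proves (c). ∎

The passage from a level set bound like (4.3) to growth in $L^1(\Omega)$ is familiar from bang-bang control, see [5]. We use it in the next proof.

**Lemma 4.2.** For small $\varepsilon$, we have $J(u)\ge J(u^*)+c\|u-u^*\|_1^2$ for all $u\in L^2(\Omega)$.

*Proof.* Let $J(u)<\infty$, and put $v:=u-u^*$ and $w:=y_u-y^*$. The maximum principle gives $|w|\le S|v|$, so $\|w\|_\infty\le C$ and $\|w\|\le C\|v\|_1$. We have

$$\big(-\Delta+3\varepsilon(y^*)^2\big)w=v-\varepsilon(3y^*+w)w^2.$$

Together with the definition of $y_d$, this gives

$$f(u)-f(u^*)+(z^*,v)=\frac{\varepsilon^2}2\|w\|^2+\varepsilon\int_\Omega z^*(3y^*+w)w^2\,dx\ge-C\varepsilon\|v\|_1^2.$$

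Put $X:=\{v^2>|z^*-\tau_*|\}$. By Lemma 3.2,

$$J(u)-J(u^*)\ge c\int_{\Omega\setminus X}v^2\,dx+c\int_X|z^*-\tau_*|\,dx-C\varepsilon\|v\|_1^2.$$

The first integral is at least $c\|v\|_{L^1(\Omega\setminus X)}^2$. By (4.3), $|z^*-\tau_*|\ge c|X|$ on at least half of $X$. Hence the second integral is at least $c|X|^2$, and $|X|\ge\|v\|_{L^1(X)}/(2b)$. All constants are independent of $\varepsilon$, so the claim follows. ∎

### 4.2 Iterates with prescribed changes of the support

**Theorem 4.3.** Let Assumption A hold, with $L<2\alpha$ in case (A2). For every sufficiently small $\varepsilon>0$, there is $y_d\in C(\bar\Omega)$ such that (P) with $f$ from (4.1) has the following properties.

1. $\nabla f$ is completely continuous and globally Lipschitz continuous, with $L_f<\min\{L,\alpha\}$.
2. There is a unique global minimizer $u^*$, and $J(u)\ge J(u^*)+c\|u-u^*\|_1^2$ for all $u$.
3. There is $M>0$ such that the following holds. Let $(m_k)_{k\ge0}$ be positive and nonincreasing, put $M_k:=\sum_{j\ge k}m_j$, and assume $M_0\le M$. Then there is a feasible $u_0$ with $\|u_0-u^*\|_1\le2bM_0$ whose iterates are uniquely determined, converge to $u^*$ in $L^2(\Omega)$, and satisfy for all $k\ge0$
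$$\|\chi_{k+1}-\chi_k\|_1=m_k,\qquad\|u_k-u^*\|_1\ge\sigma M_k,\qquad J(u_k)-J(u^*)\ge\frac{L-L_f}2\sigma^2M_k.$$

*Proof.* The first two claims follow from Lemmas 4.1 and 4.2. For the third, we obtain the whole sequence of adjoint states as a fixed point.

*Step 1: constants.* Put $a:=(2\rho)^{n-1}$ and $\kappa:=c_1\varepsilon\sigma$. Fix $\varepsilon$ so small that, in addition,

$$\frac{2\kappa}{3\varepsilon^2}\ge\frac1a,\qquad C_1\varepsilon\Lambda|Q|\le\frac12. \tag{4.4}$$

If $|u|\le b$ and $\|u-u^*\|_1\to0$, then $z_u-z^*$ and $\Delta(z_u-z^*)$ tend to zero uniformly. By the interior gradient estimate, we can therefore choose

$$0<\delta<\min\{\varepsilon^2h/2,\ \tau-\tau_*,\ \tau_*-\tau+L\sigma\}$$

such that

$$|u|\le b,\quad C_1\varepsilon\|u-u^*\|_1\le\delta\quad\Longrightarrow\quad\operatorname{Lip}_{\bar Q}(z_u-z^*)\le\varepsilon^2/2. \tag{4.5}$$

Set $M:=\min\{\delta/(2bC_1\varepsilon),\ \delta/\kappa,\ ah/2\}$.

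Let $\mathcal C$ be the set of sequences $(\zeta_k)_{k\ge0}$ in $C(\bar Q)$ such that, for all $k$,

$$0\le z^*-\zeta_k\le\delta,\qquad\operatorname{Lip}_{\bar Q}(z^*-\zeta_k)\le\varepsilon^2/2,\qquad\zeta_{k+1}-\zeta_k\ge\kappa m_k.$$

This set is convex and contains $(z^*-\kappa M_k)$. It is compact in the product topology by the theorems of Arzelà–Ascoli and Tychonoff.

*Step 2: layers.* Let $(\zeta_k)\in\mathcal C$ and write $x=(x_1,x')$. On $R$ we have $z^*=\tau+\varepsilon^2x_1$. Thus $\zeta_k$ increases in $x_1$ on $R$, with slope between $\varepsilon^2/2$ and $3\varepsilon^2/2$. Also $\zeta_k(0,x')\le\tau\le\zeta_k(h/2,x')$. Hence there is a unique $t_k(x')\in[0,h/2]$ with $\zeta_k(t_k(x'),x')=\tau$. By (4.4),

$$t_k-t_{k+1}\ge\frac{2\kappa m_k}{3\varepsilon^2}\ge\frac{m_{k+1}}a.$$

Consequently the sets

$$E_k:=\{x\in R:\ t_k(x')<x_1<t_k(x')+m_k/a\}$$

are pairwise disjoint, and

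$$\zeta_j<\tau<\zeta_k\quad\text{on }E_k\text{ for all }j<k. \tag{4.6}$$

The inequality $\tau<\zeta_0$ on $E_0$ holds as well. Since $m_k/a\le h/2$, we have $|E_k|=m_k$.

*Step 3: the fixed point.* Put $D_k:=D\setminus\bigcup_{j\ge k}E_j$ and define

$$u_0:=\chi_{D_0}U(\zeta_0),\qquad u_{k+1}:=\chi_{D_{k+1}}P_+(Lu_k+\zeta_k).$$

Then $u_1=u_0$ on $D_0$. Since $P_+$ and $U$ are nondecreasing and $\zeta_k\le\zeta_{k+1}\le z^*$, induction gives

$$0\le u_k,\qquad u_k+\sigma\chi_{E_k}\le u_{k+1}\le u^*. \tag{4.7}$$

In particular, $\|u_k\|_1\ge\sigma(|R|-M)\ge\sigma|R|/2$, and

$$\|u^*-u_k\|_1\le\|u^*-u_0\|_1\le bM_0+\Lambda|Q|\,\|z^*-\zeta_0\|_{C(\bar Q)}\le\frac\delta{C_1\varepsilon}. \tag{4.8}$$

Lemma 4.1(b) now gives $\|z_{u_k}-z^*\|_\infty\le\delta$. Lemma 4.1(c) gives $z_{u_k}\le z^*$ and $z_{u_{k+1}}-z_{u_k}\ge\kappa m_k$ on $\bar Q$. Together with (4.5), this shows that $(\zeta_k)\mapsto(z_{u_k}|_{\bar Q})$ maps $\mathcal C$ into itself.

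This map is continuous. Indeed, by the lower bound on the slope, $t_k$ depends continuously on $\zeta_k$ in the uniform norm. Hence $\chi_{E_k}\in L^1(\Omega)$ depends continuously on $\zeta_k$. The measures $|E_j|=m_j$ are fixed and summable, so $\chi_{D_k}$, and then $u_k$, depend continuously on $(\zeta_j)$ in $L^1(\Omega)$. Lemma 4.1(b) completes the argument.

The Schauder–Tychonoff theorem gives a fixed point. For it, $\zeta_k=z_k:=z_{u_k}$ on $\bar Q$ for all $k$.

*Step 4: the functions $u_k$ are the iterates.* Outside $D$ we have $u_k=0$ and $|z_k|\le\tau_*+\delta<\tau$. On $E_j$ with $j>k$, we have $u_k=0$ and, by (4.6), $-\tau<\tau_*-\delta\le z_k<\tau$. Hence $P(Lu_k+z_k)=\{0\}$ outside $D_{k+1}$.

On $E_k$ we have $Lu_k+z_k=z_k>\tau$. On $D_k$ we have $Lu_k+z_k\ge L\sigma+\tau_*-\delta>\tau$. On both sets, $Lu_k+z_k\le LU(\bar\tau)+\bar\tau$. By Lemma 3.2, $P(Lu_k+z_k)=\{u_{k+1}\}$ on $D_{k+1}$ as well. So $(u_k)$ is the only solution of (2.1) starting at $u_0$.

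*Step 5: convergence.* By (4.7), $u_k$ increases to a function $u_\infty$, and the convergence holds in $L^2(\Omega)$. Passing to the limit in the recursion gives $u_\infty=\chi_DU(z_{u_\infty})$. Lemma 4.1(b) and (4.4) imply $\|u_\infty-u^*\|_1\le\frac12\|u_\infty-u^*\|_1$, so $u_\infty=u^*$. In the same way, (4.8) gives $\|u_0-u^*\|_1\le bM_0+\frac12\|u_0-u^*\|_1$.

Finally, $\chi_k=\chi_{D_k}$, so $\|\chi_{k+1}-\chi_k\|_1=m_k$. The lower bound for $\|u_k-u^*\|_1$ follows from (4.7). The one for $J(u_k)-J(u^*)$ follows by summing (2.2) and using (4.7). ∎

**Corollary 4.4.** Consider the problem of Theorem 4.3, and let $(\omega_k)$ be any positive null sequence. There are initial points arbitrarily close to $u^*$ in $L^2(\Omega)$ whose iterates converge to $u^*$ and satisfy

$$\|u_k-u^*\|_1\ge\omega_k,\qquad J(u_k)-J(u^*)\ge\omega_k\qquad\text{for all large }k.$$

*Proof.* Choose $C$ and integers $0=k_0<k_1<\dots$ with increasing gaps such that $\sqrt{\omega_k}\le C2^{-j-1}$ for $k\ge k_j$. Interpolate the values $\mu_{k_j}:=C2^{-j}$ linearly. Then $(\mu_k)$ is a convex, strictly decreasing null sequence with $\mu_k\ge\sqrt{\omega_k}$. Apply Theorem 4.3 with $m_k:=s(\mu_k-\mu_{k+1})$ and small $s>0$. ∎

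**Remark 4.5.**

1. In case (A1), multiply $u$, $y_u$ and $y_d$ by $\sqrt\varepsilon$ and divide $J$ by $\varepsilon$. This gives the functional $\frac12\|y-y_d\|^2$ and the equation $-\Delta y+y^3=u$ of [9, Section 6, Example 2]. The values of $\alpha,\beta,b,L$ change, while $p$, $L/\alpha$ and $L/L_f$ do not.
2. A backtracking search that starts at $L$ and uses a decrease parameter at most $(L-L_f)/2$ accepts its first trial, by (2.2). So it produces the same iterates.
3. For $m_k=s(k+1)^{-2}$ with small $s$, we get $\sum_k\|u_{k+1}-u_k\|=\infty$. Thus the finite length property known from [1] fails here, although $f+\frac\alpha2\|\cdot\|^2$ is strongly convex.

## 5 Linear and finite convergence for the Poisson equation

From now on,

$$f(u):=\tfrac12\|Su-y_d\|^2,\qquad y_d\in L^2(\Omega),\qquad L>L_f=\|S\|^2. \tag{5.1}$$

Then $z_k=S(y_d-Su_k)$ is continuous and vanishes on $\partial\Omega$.

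Let Assumption A hold, and fix a sequence of iterates. After discarding a null set, (2.1) holds at every point for every $k$. We say that $x$ *switches at step* $k\ge1$ if $u_k(x)$ and $u_{k+1}(x)$ lie in different branches. Let $A_k$ be the set of points that switch at some step $j\ge k$. The branches have positive distance from each other, so (2.2) implies $|A_k|\to0$. We discard $\bigcap_kA_k$ as well. Every remaining point has a final branch, with index $i(x)$.

**Lemma 5.1.** The iterates converge in $L^2(\Omega)$ to an $L$-stationary point $u^*$. With $z^*:=-\nabla f(u^*)$, we have $z_k\to z^*$ uniformly and $u^*=P_{i(\cdot)}(Lu^*+z^*)$.

*Proof.* Since $\|L-S^2\|\le L$, the map $Tu:=P_{i(\cdot)}(Lu-\nabla f(u))$ is a contraction on $L^2(\Omega)$ with factor $\theta$. Let $u^*$ be its fixed point. Outside $A_k$ we have $u_{k+1}=Tu_k$. Hence

$$\|u_{k+1}-u^*\|\le\theta\|u_k-u^*\|+2b|A_k|^{1/2},$$

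which gives $u_k\to u^*$. Uniform convergence of $z_k$ follows from (2.3). Stationarity follows since the graph of $P$ is closed. ∎

### 5.1 Late switches

Put $v_k:=u_k-u^*$ and $e_k:=z_k-z^*=-S^2v_k$. Fix $\eta_0>0$ such that the intervals $[\tau_i^\pm-2\eta_0,\tau_i^\pm+2\eta_0]$ are pairwise disjoint and do not contain $0$.

**Lemma 5.2.** For each $\eta\in(0,\eta_0]$ there is $N$ such that $\|e_k\|_\infty\le\eta$ for $k\ge N$, and each $x\in A_N$ switches at exactly one step $k\ge N$. For some $i$, one of the following holds:

- the switch goes from $B_{i-1}$ to $B_i$, and $|z^*(x)-\tau_i^+|\le2\eta$;
- the switch goes from $B_i$ to $B_{i-1}$, and $|z^*(x)-\tau_i^-|\le2\eta$.

*Proof.* Choose $N_0\ge1$ with $\|e_k\|_\infty\le\eta$ for $k\ge N_0$. By Lemma 3.1, crossing the gap $(r_{i-1},l_i)$ upwards at step $k$ requires $z_k(x)\ge\tau_i^+$. Crossing it downwards requires $z_k(x)\le\tau_i^-$.

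Suppose $z^*(x)>\tau_i^++2\eta$. For $k\ge N_0$ and $1\le j\le i$ we then have $z_k(x)>\tau_j^++\eta>\tau_j^-$. So none of the first $i$ gaps is crossed downwards. If $u_k(x)$ and $u_{k+1}(x)$ both lie in $B_{j-1}$, the Lipschitz bound for $P_{j-1}$ gives

$$r_{j-1}-u_{k+1}(x)\le\frac{q_j-Lu_k(x)-z_k(x)}L\le r_{j-1}-u_k(x)-\frac\eta L.$$

Thus each of $B_0,\dots,B_{i-1}$ is left upwards within $\lceil2bL/\eta\rceil+1$ steps. Consequently $u_k(x)\ge l_i$ for all $k\ge N:=N_0+I(\lceil2bL/\eta\rceil+1)$. Symmetrically, $z^*(x)<\tau_i^--2\eta$ implies $u_k(x)\le r_{i-1}$ for $k\ge N$.

So from step $N$ on, an upward crossing of the $i$-th gap forces $|z^*(x)-\tau_i^+|\le2\eta$, and a downward crossing forces $|z^*(x)-\tau_i^-|\le2\eta$. By the choice of $\eta_0$, a given point can cross only one gap, and only in one direction. ∎

We call the two alternatives *type* $(i,+)$ and *type* $(i,-)$. For $k\ge N$, let $A_{k,i}^\pm$ be the set of points of $A_k$ of type $(i,\pm)$. Define

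$$\Sigma_i^\pm:=\bigcap_{k\ge N}\overline{A_{k,i}^\pm}.$$

Arbitrarily close to any point of $\Sigma_i^\pm$, there are points that wait arbitrarily long before they switch. This yields a one-sided bound on $e_k$.

**Lemma 5.3.** Let $N<K\le K'$, and let $\gamma>0$ with $\gamma\theta\le1$. Then for all $\xi\in\Sigma_i^\pm$,

$$\pm\sum_{k=K}^{K'}\gamma^ke_k(\xi)\le C\theta\gamma^K,$$

where $C$ does not depend on $\xi$, $K$ or $K'$.

*Proof.* By symmetry, it suffices to treat the upper sign. The point $\xi$ is a limit of points $x_j$ that switch at steps $k_j\to\infty$, and $z_{k_j}(x_j)\ge\tau_i^+$. Therefore $z^*(\xi)\ge\tau_i^+$, and $e_k(\xi)\le z_k(\xi)-\tau_i^+$.

Let $x\in A_{K'+1,i}^+$. Then $u_k(x)\in B_{i-1}$ for $N\le k\le K'+1$. Hence $\pi_k:=q_i-Lu_k(x)-z_k(x)\ge0$ for $N\le k\le K'$. For $K\le k\le K'$, the Lipschitz bound for $P_{i-1}$ gives

$$z_k(x)-\tau_i^+=L\big(r_{i-1}-u_k(x)\big)-\pi_k\le\theta\pi_{k-1}-\pi_k.$$

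Multiply by $\gamma^k$ and sum. Since $\gamma\theta\le1$, the sum is at most $\theta\gamma^K\pi_{K-1}\le C\theta\gamma^K$. Now let $x\to\xi$. ∎

### 5.2 The rate of convergence

**Theorem 5.4.** Let Assumption A and (5.1) hold, and let $u_0\in L^2(\Omega)$. Every sequence of iterates converges in $L^2(\Omega)$ to an $L$-stationary point $u^*$.

1. In case (A1) with $\sigma<b$, we have $\sum_k\theta^{-k}\|u_k-u^*\|_1^2<\infty$ with $\theta$ from (3.1). In particular, $\|u_k-u^*\|_1=o(\theta^{k/2})$.
2. In case (A2), and in case (A1) with $\sigma=b$, we have $u_k=u^*$ for all large $k$.

*Proof.* In the first situation put $\gamma:=1/\theta$. In the second, $\theta=0$, and we put $\gamma:=1$. Let $\eta\in(0,\eta_0]$, to be chosen at the end, and take $N$ from Lemma 5.2. The constants $C$ below are independent of $\eta$, $K$ and $K'$.

Choose $K>N$ such that $\theta^{K-N}\le\eta$ and each $x\in A_{K,i}^\pm$ lies within distance $\eta^2$ of a point of $\Sigma_i^\pm$. This is possible because the compact sets $\overline{A_{k,i}^\pm}$ decrease to $\Sigma_i^\pm$. If $\Sigma_i^\pm$ is empty, they are eventually empty.

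*Step 1: splitting the error.* We compare $u_k$ with a sequence that never switches. Put $\tilde u_K:=u^*$ on $A_K$ and $\tilde u_K:=u_K$ elsewhere, and

$$\tilde u_{k+1}:=P_{i(\cdot)}(L\tilde u_k+z_k),\qquad k\ge K.$$

Then $v_k=w_k+s_k$, where $w_k:=\tilde u_k-u^*$ and $s_k:=u_k-\tilde u_k$. The function $s_k$ vanishes outside $A_K$.

Let $x\in A_{K,i}^+$ switch at step $j\ge K$, and put $a_k:=-s_k(x)$. We have $w_K(x)=0$ and $|w_{k+1}(x)|\le\theta|w_k(x)|+\eta/L$. Hence $|w_k(x)|\le C\eta$ for $k\ge K$. Since $r_{i-1}=P_{i-1}(Lr_{i-1}+\tau_i^+)$, we also have

$$|u_{k+1}(x)-r_{i-1}|\le\theta|u_k(x)-r_{i-1}|+3\eta/L,\qquad N\le k<j.$$

Thus $|u_k(x)-r_{i-1}|\le C\eta$ for $K\le k\le j$. For these $k$, it follows that $|a_k-a_j|\le C\eta$, while $a_k\ge l_i-r_{i-1}>0$.

For $k\ge j$, both $u_k(x)$ and $\tilde u_k(x)$ are updated by $P_i$, so $0\le a_{k+1}\le\theta a_k$. Therefore $a_k=|s_k(x)|$ for all $k\ge K$. The sequence $\hat a_k:=a_{\max\{k,j\}}$ is nonincreasing, lies in $[0,2b]$, and satisfies

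$$|a_k-\hat a_k|\le C\eta\,a_k.$$

For $x\in A_{K,i}^-$, the same holds with $a_k:=s_k(x)$.

*Step 2: the sign condition.* Let $x\in A_{K,i}^\pm$ and $\xi\in\Sigma_i^\pm$ with $|x-\xi|\le\eta^2$. By (2.3), $\|e_k\|_{C^{0,1/2}(\bar\Omega)}\le C\|Sv_k\|$. Hence

$$-e_k(x)s_k(x)=\pm e_k(x)a_k\le\pm e_k(\xi)\hat a_k+C\eta\|Sv_k\|\,|s_k(x)|.$$

Since $(\hat a_k)$ is nonnegative and nonincreasing, Lemma 5.3 and summation by parts give $\pm\sum_{k=K}^{K'}\gamma^ke_k(\xi)\hat a_k\le C\theta\gamma^K$. We insert this and integrate over $x\in A_K$ to obtain

$$-\sum_{k=K}^{K'}\gamma^k(e_k,s_k)\le C\theta\gamma^K+C\eta\sum_{k=K}^{K'}\gamma^k\|Sv_k\|\,\|s_k\|_1. \tag{5.2}$$

*Step 3: switches do not cancel.* The sets $\{|z^*-\tau_i^\pm|\le2\eta_0\}$ are disjoint compact subsets of $\Omega$, because $z^*=0$ on $\partial\Omega$. Choose $\psi\in C_c^\infty(\Omega)$ equal to $\pm1$ on them, respectively. This function does not depend on $\eta$. By Lemma 5.2 and Step 1,

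$$\|s_k\|_1=-(\psi,s_k)=(\Delta\psi,Ss_k)\le C\big(\|Sv_k\|+\|w_k\|\big). \tag{5.3}$$

*Step 4: the case $\theta=0$.* All branches are points, so $w_k=0$ and $-(e_k,s_k)=\|Sv_k\|^2$ for $k\ge K$. By (5.2) and (5.3),

$$\sum_{k=K}^{K'}\|Sv_k\|^2\le C\eta\sum_{k=K}^{K'}\|Sv_k\|^2.$$

For small $\eta$, this gives $v_k=0$ for all $k\ge K$.

*Step 5: the case $\theta>0$.* Each $P_i$ is nondecreasing with Lipschitz constant $\theta/L$. Therefore

$$\gamma L\|w_{k+1}\|^2\le(Lw_k+e_k,w_{k+1}).$$

Writing $w_{k+1}=v_k-s_k+(w_{k+1}-w_k)$ and using $\|S\|^2\le L$, we get

$$(e_k,w_{k+1})\le-\tfrac12\|Sv_k\|^2-(e_k,s_k)+\tfrac L2\|w_{k+1}-w_k\|^2.$$

Together, these two inequalities yield

$$\|Sv_k\|^2+L(2\gamma-1)\|w_{k+1}\|^2-L\|w_k\|^2\le-2(e_k,s_k).$$

Multiply by $\gamma^k$ and sum from $K$ to $K'$. For $K<k\le K'$, the term $\gamma^k\|w_k\|^2$ receives the coefficient $L(1-\theta)>0$. By (5.2) and (5.3), the sum

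$$Y_{K'}:=\sum_{k=K}^{K'}\gamma^k\big(\|Sv_k\|^2+\|w_k\|^2\big)$$

satisfies $Y_{K'}\le C\gamma^K+C\eta Y_{K'}$. For small $\eta$, it is therefore bounded in $K'$. Finally, (5.3) gives $\|v_k\|_1\le C(\|Sv_k\|+\|w_k\|)$, which proves the claim. ∎

**Remark 5.5.** The factor $\sqrt\theta$ depends only on $p$ and $L/\alpha$. We do not claim that it is optimal. The constant in the estimate and the index of termination depend on the sequence.

## 6 Integer-valued controls without bounds and quadratic cost

Let now $g=\delta_{\mathbb Z}$, and let (5.1) hold. All upward thresholds equal $L/2$, so a point may switch many times, and Lemma 5.2 does not apply.

We use the following form of the maximum principle. If $O\subset\mathbb R^n$, $n\le3$, is open and bounded, and $w\in H_0^1(O)$ satisfies $\Delta w\in L^2(O)$, then

$$\|w\|_{L^\infty(O)}\le C_n|O|^{\frac2n-\frac12}\|\Delta w\|_{L^2(O)}. \tag{6.1}$$

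This follows from [6, Theorem 8.16] by scaling, and it is elementary for $n=1$.

**Theorem 6.1.** Let $g=\delta_{\mathbb Z}$, let (5.1) hold, and let $u_0\in L^2(\Omega)$. Every sequence of iterates converges in $L^1(\Omega)$ to some $u^*\in L^1(\Omega)$. If $n=1$, then $u_k=u^*$ for large $k$. If $n\in\{2,3\}$, then

$$\|u_k-u^*\|_1=O(k^{-\nu_n}),\qquad\nu_n:=\frac{4-n}{3n-4}.$$

*Proof.* For $k\ge1$, the increment $d_k:=u_{k+1}-u_k$ is pointwise an integer nearest to $z_k/L$. As in [9, Theorem 5.4], we have $\sum_{k\ge1}\|d_k\|_1\le\sum_{k\ge1}\|d_k\|^2<\infty$, which gives convergence in $L^1(\Omega)$. By (2.3), $z_k\to z^*:=S(y_d-Su^*)$ uniformly. We have $|z^*|\le L/2$, since otherwise $|d_k|\ge1$ on a fixed open set for all large $k$.

Let $k$ be large, and put $v_k:=u^*-u_k=\sum_{j\ge k}d_j$ and $M_k:=\|v_k\|_1$. Since $d_jz_j\ge\frac L2|d_j|$, we have $d_jz^*\ge\frac L4|d_j|$ for $j\ge k$. So the increments do not cancel, $M_k-M_{k+1}=\|d_k\|_1$, and

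$$\tfrac L4M_k\le\int_\Omega z^*v_k\,dx=(y_d-Su^*,Sv_k)\le C\|Sv_k\|. \tag{6.2}$$

Put $\epsilon_k:=(\|z_k\|_\infty-L/2)_+$ and $e_k:=z_k-z^*=S^2v_k$. If $v_k(x)\ne0$, then $\operatorname{sign}(v_k(x))z^*(x)\ge L/2-o(1)$. By compactness, $x$ lies within distance $o(1)$ of a point $\xi$ with $z^*(\xi)=\operatorname{sign}(v_k(x))L/2$. Here $o(1)$ is uniform in $x$. At that point, $\operatorname{sign}(v_k(x))e_k(\xi)\le\epsilon_k$. With (2.3), this gives

$$\|Sv_k\|^2=\int_\Omega e_kv_k\,dx\le M_k\big(\epsilon_k+o(1)\|Sv_k\|\big).$$

Together with (6.2), we obtain $M_k\le C\epsilon_k$ for large $k$.

Now apply (6.1) to $\pm z_k-L/2$ on the set $\{\pm z_k>L/2\}$. This set has measure at most $\|d_k\|_1$, and $\|\Delta z_k\|$ is bounded. Hence

$$M_k\le C(M_k-M_{k+1})^{\frac2n-\frac12}.$$

For $n=1$ this gives $M_k\le CM_k^{3/2}$, so $M_k=0$ eventually. For $n\in\{2,3\}$ it gives $M_{k+1}\le M_k-cM_k^{1+1/\nu_n}$. Thus $M_k^{-1/\nu_n}$ grows at least linearly as long as $M_k>0$. ∎

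**Theorem 6.2.** Let $g=\delta_{\mathbb Z}$, $n\in\{2,3\}$, $\Omega=-\Omega$ and $L>\|S\|^2$. For each $\nu>\nu_n$ there are $y_d\in L^2(\Omega)$ and a sequence of iterates for (5.1), starting at $u_0=0$, such that $\|u_k-u^*\|_1\ge ck^{-\nu}$ for all $k\ge1$.

*Proof.* Choose $\lambda\in(2-\frac n2,4-n)$ with $\lambda/(n-\lambda)\le\nu$. This is possible since $\lambda/(n-\lambda)\to\nu_n$ as $\lambda\to2-\frac n2$. Let $B$ be a closed ball in $\Omega$ with center $0$ and radius $\rho$. For small $\epsilon_0>0$, put

$$z_0(x):=\Big(\frac L2+\epsilon_0\Big)\big(1-|x/\rho|^\lambda\big)_+^2,\qquad y_d:=-\Delta z_0.$$

Since $\lambda>2-\frac n2$, we have $z_0\in H^2(\Omega)\cap H_0^1(\Omega)$, so $y_d\in L^2(\Omega)$ and $z_k=z_0-S^2u_k$. Moreover, $z_0(x)\le z_0(0)-c_0|x|^\lambda$ on $\Omega$, with $c_0>0$ independent of $\epsilon_0$.

For even functions $v\ge0$ supported in $B$, we have

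$$S^2v(0)\ge c\|v\|_1,\qquad|S^2v(x)-S^2v(0)|\le C\|v\|_1|x|^\lambda\quad(x\in\Omega). \tag{6.3}$$

The first bound follows from the lower bound on $G$. For the second, $S$ maps $L^1(\Omega)$ boundedly into $L^q(\Omega)$ for all $q<3$ if $n=3$, and for all $q<\infty$ if $n=2$. Interior $W^{2,q}$-estimates bound $S^2v$ near $0$ in $C^{0,\lambda}$ and in $C^{1,\lambda-1}$, respectively. For $n=2$, the gradient at $0$ vanishes because $S^2v$ is even. Away from $0$, the bound follows from (2.3).

We resolve ties by taking $u_{k+1}=u_k$ where $|z_k|=L/2$. We show by induction that $u_k$ is even, nonnegative and supported in $B$, and that

$$0<\epsilon_k:=z_k(0)-L/2\le\epsilon_0.$$

Suppose this holds for $k$. Then $S^2u_k(0)\le\epsilon_0$, so $\|u_k\|_1\le C\epsilon_0$ by (6.3). If $\epsilon_0$ is small, independently of $k$, then (2.3) and (6.3) give

$$-\frac L2<z_k\le z_0<\frac{3L}2,\qquad z_k(x)\le\frac L2+\epsilon_k-\frac{c_0}2|x|^\lambda.$$

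Hence $u_{k+1}-u_k$ is the characteristic function of the symmetric set $\{z_k>L/2\}\subset B$, whose measure is at most $C\epsilon_k^{n/\lambda}$. Since $n/\lambda>1$, for small $\epsilon_0$ we obtain

$$\epsilon_k\ge\epsilon_{k+1}\ge\epsilon_k-C\epsilon_k^{n/\lambda}\ge\epsilon_k/2.$$

This closes the induction. It also shows that $\epsilon_k^{1-n/\lambda}$ has bounded increments, so $\epsilon_k\ge ck^{-\lambda/(n-\lambda)}$. Finally, $z^*(0)\le L/2$ implies

$$\epsilon_k\le z_k(0)-z^*(0)\le C\|u_k-u^*\|_1.\qquad∎$$

**Remark 6.3.** In this example, $u^*-u_k$ is supported in a ball of measure at most $C\epsilon_k^{n/\lambda}$. Hölder's inequality gives $\|u^*-u_k\|_q\ge c$ for $q=n/(n-\lambda)$. For $n=3$, convergence in $L^1(\Omega)$ therefore cannot be upgraded to $L^q(\Omega)$ for any $q>6/5$. As $(u_k)$ is increasing, the three-dimensional examples are unbounded in $L^2(\Omega)$. They do not have the weak limit point assumed in [9, Theorem 5.4], an assumption that Theorem 6.1 does not need.
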